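# The Attainable Risk Reductions in Estimating a Normal Variance

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines where, and by how much, sub-models can improve the estimation of a normal variance when the estimator must never do worse than the best equivariant estimator of the full model. The setting is the Gaussian linear model with $k$ mean parameters, at least one residual degree of freedom, and scale invariant quadratic loss. Up to factors depending only on $k$, and up to averaging over parameter cells of fixed relative size, a normalized risk reduction is attainable if and only if an explicit integral operator built from it has small norm. For reductions prescribed on finitely many disjoint cells, the criterion is the largest eigenvalue of an explicit matrix. A closed set of candidate means allows a uniform reduction at all noise levels exactly when it is porous, and a two-step estimator attains the optimal order. When one noise level is targeted, weighted estimators can outperform by an unbounded factor every minimax estimator whose ratio to the residual sum of squares is nonincreasing in that sum.

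AMS Subject Classifications: Primary 62C20, 62F10; Secondary 62C15, 62J05.

Key Words and Phrases: Hardy inequality; inference after model selection; minimaxity; multiple shrinkage; Stein effect; weighted estimators.

## 1 Sub-Models and the Risk of Using Them

An analyst estimating an error variance often has a list of plausible sub-models for the mean, but no guarantee that one of them is correct. Dukić and Peña (2005) compared three ways to proceed: (i) a global estimator, which ignores the list; (ii) a two-step estimator, which selects a sub-model and then estimates; and (iii) a weighted estimator. For a mean restricted to $p$ values, they proved that a natural two-step estimator falls behind the global one when the list becomes dense and wide. Their simulations suggested that weighted estimators avoid this. They asked how the advantage depends on the number and spacing of the sub-models, and noted that allowing the mean to lie off the list generalizes the setting of Stein (1964).

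We take up that general setting. Among estimators that are never worse than the global one, which risk reductions are possible?

Stein showed that some reduction is possible. Larger classes of improved estimators are due to Brown (1968), Brewster and Zidek (1974), Strawderman (1974), Kubokawa (1994), Maruyama and Strawderman (2006), and Maruyama (2026); see Maatta and Casella (1990) for a review. These works give sufficient conditions, chiefly for estimators that shrink toward one value of the mean. Rukhin (1987) studied how large the improvement can be. For a normal mean with known variance, improvement is understood through potential theory (Brown (1971), Stein (1981)), which also permits shrinkage toward many targets (George (1986)). We know of no corresponding description of the possible risk functions for the variance.

Our main result, Theorem 4.1, supplies one. It applies to all estimators, without invariance or monotonicity assumptions. It is sharp up to local averaging and up to constants that depend on the dimension of the mean but not on the sample size. We also use it to compare the three strategies.

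Section 2 introduces the model and an information inequality. Section 3 treats two-step estimators, and Section 4 constructs weighted estimators and states the main theorem. Section 5 compares them, Section 6 contains closing remarks, and Appendix A gives the proofs.

## 2 Global-Type Estimators

Let $X\sim N_k(\mu,\sigma^2I)$ and $S\sim\sigma^2\chi^2_m$ be independent, with $k,m\ge1$ and $z=(\mu,\sigma)\in\Theta=\mathbb R^k\times(0,\infty)$. This is the canonical form of the linear model. An IID sample of size $n$ corresponds to $k=1$ and $m=n-1$, with $X$ equal to $\sqrt n$ times the sample mean. Put
$$\nu=m+2,\qquad T=\sqrt{S/\nu},\qquad \xi=T^2/\sigma^2 .$$

Under the loss $(\hat\sigma^2/\sigma^2-1)^2$, the minimum risk equivariant estimator is $T^2$. It is minimax, with constant risk $2/\nu$. Every estimator can be written as
$$\hat\sigma^2=T^2\{1-h(X,T)/\nu\},\tag{1}$$
and we define its *gain* by
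$$\Gamma(\mu,\sigma)=\nu^2\left\{\frac2\nu-\mathbf E\Big(\frac{\hat\sigma^2}{\sigma^2}-1\Big)^2\right\}.$$
Thus $\hat\sigma^2$ is minimax exactly when $\Gamma\ge0$ on $\Theta$. The best equivariant estimator for known $\mu$ has gain $2k\nu/(\nu+k)$, which lies between $3/2$ and $2k$. A gain of order one therefore recovers a fixed fraction of the value of knowing the mean.

Throughout, $c$ and $C$ are positive constants depending only on $k$, and $\asymp$ denotes equality up to such constants. Let $d\lambda=d\mu\,d\sigma/\sigma$. A *test function* is a locally Lipschitz function $\psi$ on $\Theta$ that vanishes for large $\sigma$ and has $\sup_\sigma|\psi(\cdot,\sigma)|\in L^2(\mathbb R^k)$. Its energy is
$$\mathcal E(\psi)=\int\sigma^2\{|\nabla_\mu\psi|^2+(\partial_\sigma\psi)^2\}\,d\lambda .$$

**Theorem 2.1** *For every minimax estimator and every test function,*
$$\int\Gamma\psi^2\,d\lambda\le4\,\mathcal E(\psi).\tag{2}$$

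This Hardy inequality belongs to the family of information inequalities of Hodges and Lehmann (1951) and Brown and Gajek (1990). Substituting $\psi=\sigma^{-k/2}u$ turns $\mathcal E$ into the quadratic form of the Laplacian on hyperbolic $(k+1)$-space, shifted by the bottom of its spectrum, $k^2/4$. Berchio, Ganguly, and Grillo (2017) study Hardy inequalities for that form.

The harder task is the converse, because Stein's method of making an unbiased estimate of the gain pointwise nonnegative fails here. If $h<\nu$, and $h$ and $t\partial_th$ are bounded and continuous, integration by parts gives
$$\Gamma=\mathbf E\big[\xi\{2(1-h/\nu)\,T\partial_th-h^2\}\big].$$
The expression in braces is nonnegative everywhere only when $h=0$. Otherwise $|h|$ would grow at least logarithmically as $t\to0$ or $t\to\infty$.

## 3 Two-Step Estimators

Let the candidate means form a nonempty closed set $A\subset\mathbb R^k$, and let $D(x)$ be the distance from $x$ to $A$. Selecting the best-fitting candidate gives the residual sum of squares $S+D(X)^2$. Define
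$$b(A)=k\sup_{x,\,r}\frac1{|B(x,r)|}\int_{B(x,r)}\log_+\frac r{D(y)}\,dy\ \in[1,\infty],$$
where $B(x,r)$ is a Euclidean ball. The bound $b(A)\ge1$ follows by taking $x\in A$. Let $\gamma(A)$ be the supremum, over minimax estimators, of $\inf\{\Gamma(\mu,\sigma):\mu\in A,\ \sigma>0\}$.

**Theorem 3.1** *We have $\gamma(A)\asymp b(A)^{-2}$, with $\gamma(A)=0$ when $b(A)=\infty$. If $b=b(A)<\infty$, then for a suitable $\epsilon>0$ depending only on $k$, the two-step estimator*
$$\hat\sigma_A^2=T^2\left\{1-\frac{\epsilon}{\nu b}\,\frac{T^{1/b}}{T^{1/b}+D(X)^{1/b}}\right\}\tag{3}$$
*has gain at least $c\,b^{-2}\{1+D(\mu)/\sigma\}^{-1/b}$ everywhere.*

A set is *porous* if, for some $\rho>0$, every ball of radius $r$ contains a ball of radius $\rho r$ that misses it. Finiteness of $b(A)$ clearly implies porosity. Conversely, a porous set has Assouad dimension below $k$ (Luukkainen (1998)). The fraction of $B(x,r)$ on which $D\le re^{-u}$ then decays exponentially in $u$, uniformly in $x$ and $r$, so $b(A)<\infty$. Hence *a minimax estimator can gain uniformly on $A\times(0,\infty)$ if and only if $A$ is porous.*

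For example, the infinite list $\{0\}\cup\{2^j:j\in\mathbb Z\}$ allows a uniform gain, while the integers do not. For a union of $p$ proper affine subspaces, the fraction above is at most $Cpe^{-u}$, so $b(A)\le C\log(2p)$.

## 4 Weighted Estimators

### 4.1 Construction

Let $\varphi_v$ be the $N_k(0,vI)$ density. To each $(y,s)\in\Theta$ we attach the correction
$$h_{y,s}(x,t)=I\{t\ge s\}\,e^{-s/t}\,\varphi_{2st/k}(x-y).$$
Like a preliminary test, it lowers the estimate when $X$ is near $y$ and $T\ge s$. It also spreads out as $T$ grows. Given weights $F\ge0$, we use in (1) the function
$$h=\mathcal WF=\int h_{y,s}\,F(y,s)\,d\lambda(y,s).$$

Each correction reduces the risk to first order. The next result shows that the second-order cost at a sample point can be paid by corrections attached to nearby points.

**Proposition 4.1** *Let $F,g\ge0$ be Borel functions, let $h=\mathcal WF$, and suppose that*
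$$F(x,t)=g(x,t)+45\{h(x,t)^2+h(x,2t)^2\}.\tag{4}$$
*At every parameter point where $\mathbf E[\xi e^{-\xi}F(X,T)]<\infty$, the estimator (1) has $\Gamma\ge\frac13\mathbf E[\xi e^{-\xi}g(X,T)]$.*

### 4.2 The Attainable Gains

Define the *cell* around $z=(\mu,\sigma)$ and a kernel $G$ by
$$Q(z)=\{z':|\mu-\mu'|\le\min(\sigma,\sigma'),\ \tfrac12\le\sigma'/\sigma\le2\},$$
$$G(z,z')=(\sigma+\sigma'+|\mu-\mu'|)^{-k}.$$
Then $z'\in Q(z)$ if and only if $z\in Q(z')$, and $\lambda(Q(z))$ is a constant multiple of $\sigma^k$. For a locally finite measure $\omega$ on $\Theta$, let
$$\Lambda(\omega)=\sup\left\{\iint G(z,z')\phi(z)\phi(z')\,d\omega(z)\,d\omega(z'):\ \phi\ge0,\ \int\phi^2d\omega\le1\right\}.$$
This is the norm of $G$ as an operator on $L^2(\omega)$. For a function $f\ge0$, write $\Lambda(f)=\Lambda(f\,d\lambda)$. This quantity is monotone in $f$, and $\Lambda(a\omega)=a\Lambda(\omega)$ for $a>0$.

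**Theorem 4.1** *There are constants $c,C>0$, depending only on $k$, such that the following hold for every $m\ge1$.*

*(i) The gain of every minimax estimator satisfies $\Lambda(\Gamma)\le C$.*

*(ii) If $\Lambda(\omega)\le1$, there is a weighted estimator with*
$$\Gamma(z)\ge c\,\sigma^{-k}\,\omega(Q(z))\quad\text{for all } z\in\Theta .$$
*In particular, this estimator is minimax.*

The weights in (ii) are obtained by iterating (4) from zero. The use of a pointwise potential inequality to control such an iteration follows Kalton and Verbitsky (1999). The additional steps here are Proposition 4.1 and Lemma A.3, which reduce the statistical problem to that form.

For functions without narrow peaks, the two parts give a pointwise characterization. Let $\bar f(z)$ be the $\lambda$-average of $f$ over $Q(z)$.

**Corollary 4.1** *Let $f\ge0$ be locally integrable and not almost everywhere zero, with $f\le\kappa\bar f$ for some $\kappa<\infty$. The supremum of those $\epsilon\ge0$ for which some estimator has $\Gamma\ge\epsilon f$ everywhere lies between $c/\{\kappa\Lambda(f)\}$ and $C/\Lambda(f)$. It is positive if and only if $\int f\psi^2d\lambda$ is bounded by a fixed multiple of $\mathcal E(\psi)$ for all test functions.*

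## 5 Comparison of Estimators

### 5.1 Prescribed Targets

Let $z_i=(\mu_i,\sigma_i)$ be finitely many points with disjoint cells, and let $\gamma_i\ge0$ be the desired gains. Form the matrix
$$M_{ij}=\sqrt{\gamma_i\gamma_j}\left(\frac{\sqrt{\sigma_i\sigma_j}}{\sigma_i+\sigma_j+|\mu_i-\mu_j|}\right)^k,$$
and let $\|M\|$ be its largest eigenvalue.

**Corollary 5.1** *If $\|M\|\le c$, some minimax estimator has $\Gamma\ge\gamma_i$ on $Q(z_i)$ for every $i$. If such an estimator exists, then $\|M\|\le C$. The constants do not depend on the number of targets.*

Targets therefore compete for gain even when they are far apart. For equal $\sigma_i$, the interaction decays only as the $k$th power of their distance.

### 5.2 Equally Spaced Sub-Models

Call an estimator *monotone* if $\hat\sigma^2/S$ is nonincreasing in $S$ for each value of $X$. The estimators of Stein and of Brewster and Zidek are monotone, as are (3) and the two-step estimators of Dukić and Peña. So is any rule that selects a sub-model using $X$ and then applies a monotone estimator.

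**Theorem 5.1** *Let $k=1$, $p\ge3$, $\Delta\ge3$, and $z_i=((i-1)\Delta,1)$ for $i=1,\dots,p$.*

*(i) The largest gain that a minimax estimator can guarantee on $\bigcup_iQ(z_i)$ is $\asymp\min(1,\Delta/\log p)$. A weighted estimator attains this order.*

*(ii) A monotone minimax estimator can guarantee at most $C\sqrt\Delta/\log p$ on this set.*

At spacing $\Delta=3\log p$, a weighted estimator thus keeps a fixed fraction of the value of knowing the mean, however large $p$ is. The guaranteed gain of every monotone minimax estimator tends to zero.

## 6 Concluding Remarks

When minimaxity in the full model is required, we reach three conclusions. (i) The attainable gains are governed by one Hardy inequality, uniformly in the sample size. (ii) If all noise levels matter equally, the value of a list is measured by $b(A)$, and a two-step estimator has the optimal order. (iii) If a particular noise level is targeted, weighted estimators can be better than all monotone two-step rules by an unbounded factor.

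We have not optimized the constants or tracked their dependence on $k$. Theorem 4.1 does not describe variation of the gain within a cell, and the estimators constructed here are not claimed to be admissible. Estimators that may lose when the list is wrong are outside the scope of our upper bounds.

## A Appendix: Proofs

Let $q(\xi)=c_m\xi^{\nu/2}e^{-\nu\xi/2}$, normalized so that
$$\langle F\rangle:=\mathbf E[\xi F(X,T)]=\int F(x,t)\,\varphi_{\sigma^2}(x-\mu)\,q(t^2/\sigma^2)\,d\lambda(x,t).$$
Inside integrals, $\xi$ means $t^2/\sigma^2$. Expanding the loss gives, whenever the risk is finite,
$$\Gamma=2\nu\langle(\xi-1)h\rangle-\langle\xi h^2\rangle.\tag{5}$$
Since $t\partial_tq=-\nu(\xi-1)q$, every $C^1$ function $a$ with $a$ and $ta'$ bounded on $[u,\infty)$ satisfies
$$J_u(a):=\nu\int_u^\infty(\xi-1)\,a\,q\,\frac{dt}t=a(u)\,q(u^2/\sigma^2)+\int_u^\infty ta'(t)\,q\,\frac{dt}t.\tag{6}$$
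Uniformly in $m$, each positive moment of $\xi$ is bounded and $\Pr\{1/4\le\xi\le4\}$ is bounded away from zero.

We will use the test functions
$$\psi_{x,R,L}(\mu,\sigma)=\min\{1,(2-|\mu-x|/R)_+\}\,\min\{L,\log_+(R/\sigma)\},$$
for which direct integration gives
$$\mathcal E(\psi_{x,R,L})\le CR^k(1+L).\tag{7}$$

**Proof of Theorem 2.1:** For fixed $x$, put
$$\beta_x(\sigma)=\mathbf E[\xi h(x,T)],\qquad \Gamma_x(\sigma)=\mathbf E[2\nu\xi(\xi-1)h(x,T)-\xi^2h(x,T)^2].$$
Then $\Gamma_x\le2\nu$ and $\Gamma=\mathbf E\,\Gamma_X(\sigma)$.

The risk is finite. So for almost every $x$, $\mathbf E[\xi^2h(x,T)^2]$ is finite for all integer $\sigma$, and hence, by comparing densities, for all $\sigma$. For such $x$, the function $\beta_x$ is smooth and $\sigma\beta_x'=\nu\mathbf E[\xi(\xi-1)h(x,T)]$. By Jensen's inequality,
$$\Gamma_x\le2\sigma\beta_x'-\beta_x^2.\tag{8}$$

Let $\chi$ be Lipschitz with compact support in $(0,\infty)$, and let $\eta\in\{0,1/2\}$. Integrating by parts and completing the square gives
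$$\int(\Gamma_x+\eta\beta_x^2)\chi^2\frac{d\sigma}\sigma\le\int\{-4\beta_x\chi\,\sigma\chi'-(1-\eta)\beta_x^2\chi^2\}\frac{d\sigma}\sigma\le\frac4{1-\eta}\int(\sigma\chi')^2\frac{d\sigma}\sigma.\tag{9}$$

For compactly supported $\psi$, apply this to $\chi(\sigma)=\psi(x-\sigma Z,\sigma)$. Integrate over $x$ and over $Z\sim N_k(0,I)$, and substitute $\mu=x-\sigma Z$. Fubini's theorem applies because $\Gamma_x$ is bounded above. Since $\mathbf E(\partial_\sigma\psi-Z\cdot\nabla_\mu\psi)^2=(\partial_\sigma\psi)^2+|\nabla_\mu\psi|^2$, we obtain
$$\int\{\Gamma+\eta\,\mathbf E\beta_X(\sigma)^2\}\psi^2\,d\lambda\le\frac4{1-\eta}\,\mathcal E(\psi).\tag{10}$$

For a general test function, multiply by two cutoffs. The first is a Lipschitz cutoff in $\mu$ at radius $j$. The second rises linearly in $\log\sigma$ from 0 at $e^{-2j}$ to 1 at $e^{-j}$. This increases $\mathcal E^{1/2}$ by at most $O(j^{-1/2})$, so Fatou's lemma extends (10). The case $\eta=0$ is (2).

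**Proof of Theorem 3.1:** We first bound the gain of (3). By scaling, take $\sigma=1$. Write
$$v=\{D(X)/T\}^{1/b},\qquad \ell=1/(1+v),\qquad \rho=1+D(\mu).$$
By (5) and (6) with $u\downarrow0$,
$$\Gamma=\epsilon b^{-2}\langle2\ell(1-\ell)-\epsilon\xi\ell^2\rangle.$$

Markov's inequality shows that $D\ge e^{-2b}$ on at least half of $B(\mu,1)$. So with probability at least $c$, we have $1/2\le T\le2$ and $e^{-2}/2\le v\le2\rho^{1/b}$. Hence $\langle\ell(1-\ell)\rangle\ge c\rho^{-1/b}$.

On the other hand, $b\ge1$ and $\rho\le(1+|X-\mu|)(1+D(X))$ give
$$\ell\le\Big(\frac T{T+D(X)}\Big)^{1/b}\le\Big(\frac{1+T}{1+D(X)}\Big)^{1/b}\le(1+T)(1+|X-\mu|)\,\rho^{-1/b}.$$
Thus $\langle\xi\ell^2\rangle\le\langle\xi\ell\rangle\le C\rho^{-1/b}$, and a small $\epsilon$ gives the stated gain.

For the converse, take any minimax estimator. Fix a smooth $\chi$ supported in $[1,2]$ with $\int\chi^2d\sigma/\sigma=1$, and set
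$$\Gamma^*(\mu,r)=\int\Gamma(\mu,r\sigma)\chi(\sigma)^2\,d\sigma/\sigma.$$
We claim that, for $0<w\le1$ and $|\mu-\mu'|\le wr$,
$$\Gamma^*\le C_1,\qquad \Gamma^*(\mu,r)-\Gamma^*(\mu',r)\le C_1w.\tag{11}$$

By scaling, take $r=1$. The first bound follows from (9) with $\eta=0$, applied to $\chi(\sigma)\varphi_{\sigma^2}(x-\mu)^{1/2}$ and integrated over $x$.

For the second, the difference $\delta=\varphi_{\sigma^2}(x-\mu)-\varphi_{\sigma^2}(x-\mu')$ satisfies
$$|\delta|+|\partial_\sigma\delta|\le C_0w\,\varphi_{2\sigma^2}(x-\mu),\qquad 1\le\sigma\le2.$$
Put $\pi=\delta+2C_0w\,\varphi_{2\sigma^2}(x-\mu)>0$. Because $\varphi_{2\sigma^2}=\varphi_{\sigma^2}*\varphi_{\sigma^2}$ and $\Gamma\ge0$,
$$\int\Gamma_x(\sigma)\,\pi\,dx\ge\Gamma(\mu,\sigma)-\Gamma(\mu',\sigma).$$
Also $\int\{\pi+(\partial_\sigma\pi)^2/\pi\}\,dx\le Cw$. Applying (9) to $\chi\sqrt\pi$ and integrating over $x$ proves (11).

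Now suppose that $\Gamma\ge\gamma>0$ on $A\times(0,\infty)$, and put $w=\gamma/(2C_1)\le1/2$. By (11), $\Gamma^*(\mu,r)\ge\gamma/2$ whenever $r\ge D(\mu)/w$. Take $b_0\in[1/(2k),\,b(A)/k)$, and a ball $B(x,R)$ on which $\log_+(R/D)$ has mean at least $b_0$. Let $L=b_0/4$.

For $\mu$ in this ball and $r\le Re^{-L}/2$, the function $\psi_{x,R,L}(\mu,\cdot)$ equals $L$ on $[r,2r]$. Integrating $\Gamma^*$ against $dr/r$ over $D(\mu)/w\le r\le Re^{-L}/2$, and using (2) and (7), we get
$$\gamma L^2\{b_0-L-\log(2/w)\}\le C(1+L).$$
If $\log(2/w)\le b_0/4$, this gives $\gamma\le C/b_0^2$. Otherwise $\gamma\le4C_1e^{-b_0/4}\le C/b_0^2$. Let $b_0\uparrow b(A)/k$.

**Proof of Proposition 4.1:** Fix $(y,s)$. For $t\ge s$, the expectation of $h_{y,s}(X,t)$ is $a(t)n(t)$, where
$$a(t)=e^{-s/t}\{2\pi(\sigma^2+2st/k)\}^{-k/2},\qquad n(t)=\exp\Big\{-\frac{|\mu-y|^2}{2(\sigma^2+2st/k)}\Big\}.$$
Let $a_1(t)=a(t)s/t$. On $[s,\infty)$ we have $a_1\le a$ and $a_1'\le0$. Moreover,
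$$ta'(t)\ge a(t)\Big(\frac st-\frac{st}{\sigma^2}\Big)=-(\xi-1)\,a_1(t).$$
Applying (6) to $a$ and then to $a_1$ gives, for every $u\ge s$,
$$J_u(a)\ge a(u)q(u^2/\sigma^2)-J_u(a_1)/\nu\ge\tfrac23\,a(u)\,q(u^2/\sigma^2).$$

The function $n$ is nondecreasing. As in the monotone likelihood arguments of Brown (1968), it follows that
$$J_s(an)=n(s)J_s(a)+\int_s^\infty J_u(a)\,n'(u)\,du\ge n(s)J_s(a).$$
Write $\xi_s=s^2/\sigma^2$. Since $(1+2\xi_s/k)^{-k/2}\ge e^{-\xi_s}$, we conclude that
$$\nu\langle(\xi-1)h_{y,s}\rangle\ge\frac2{3e}\,e^{-\xi_s}q(\xi_s)\,\varphi_{\sigma^2}(y-\mu).\tag{12}$$

Next we bound the cost. For $\xi\le2$ we have $\xi\le15e^{-\xi}$. For $\xi\ge2$, using $\nu\ge3$,
$$e^{-\xi/4}\,\frac{q(\xi/4)}{q(\xi)}=\exp\{-\xi/4+\nu(3\xi/8-\log2)\}\ge\frac{e^{7\xi/8}}8\ge\frac\xi8.$$
A change of variable and (4) therefore give
$$\langle\xi h^2\rangle\le15\big\langle e^{-\xi}\{h(x,t)^2+h(x,2t)^2\}\big\rangle=\tfrac13\langle e^{-\xi}(F-g)\rangle<\infty.$$

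By the Cauchy–Schwarz inequality, $\langle|\xi-1|h\rangle<\infty$. We may thus integrate (12) against $F\,d\lambda$ to obtain $2\nu\langle(\xi-1)h\rangle\ge\frac13\langle e^{-\xi}F\rangle$. Substitute both bounds in (5).

The proof of Theorem 4.1 requires three lemmas. Define
$$P_r(x)=r^{-k}(1+|x|/r)^{-k-1},\qquad K_r(x)=r^{-k}(1+|x|/r)^{-2k-2}.$$
Each kernel changes by at most a constant factor when $x$ moves by at most $4r$. Also,
$$P_r*P_r\asymp P_r,\qquad K_\rho*K_r\le CK_r,\qquad K_\rho\le(r/\rho)^kK_r\qquad(\rho\le r).$$
The upper bounds for the convolutions are immediate for $|x|\le r$. For $|x|>r$, split the integral over $y$ at $|y|=|x|/2$. The lower bound follows by restricting to $|y|\le r$.

For a measure $\omega$, set
$$U\omega(x,r)=\int_{s\le r}K_r(x-y)\,d\omega(y,s),$$
and define $\tilde U\omega$ in the same way with $P_r$. For a function $F$, we write $UF=U(F\,d\lambda)$ and $F_s=F(\cdot,s)$.

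**Lemma A.1** *For every $\sigma$-finite measure $\omega$, $\int(\tilde U\omega)^2d\lambda\asymp\iint G\,d\omega\,d\omega$.*

**Proof of Lemma A.1:** Expand the square and use $P_r*P_r\asymp P_r$. Then apply the identity $\int_a^\infty P_r(x)\,dr/r=k^{-1}(a+|x|)^{-k}$ with $a=\max(s,s')$.

**Lemma A.2** *If $\Lambda(\omega)\le1$, then $U\omega\le C$ and $U[(U\omega)^2]\le C\,U\omega$.*

**Proof of Lemma A.2:** Take $\phi$ proportional to the indicator of a compact subset of $B(x,r)\times(0,r]$. On this box $G\ge(4r)^{-k}$, so the box has $\omega$-mass at most $(4r)^k$. Summing over dyadic annuli gives $U\omega\le C$.

Now fix $(x_0,r)$ and let $\phi(y,s)=K_r(x_0-y)^{1/2}I\{s\le r\}$. Then $\int\phi^2d\omega=U\omega(x_0,r)$. For $t\le r$, the triangle inequality gives
$$K_r(x_0-x)^{1/2}K_t(x-y)\le K_r(x_0-y)^{1/2}P_t(x-y).$$
By Lemma A.1,
$$U[(U\omega)^2](x_0,r)\le\int\{\tilde U(\phi\omega)\}^2d\lambda\le C\int\phi^2d\omega .$$

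**Lemma A.3** *For every Borel $F\ge0$, $U[(\mathcal WF)^2]\le C\,U[(UF)^2]$.*

**Proof of Lemma A.3:** Since $h_{y,s}(x,t)\le C\,I\{s\le t\}K_{\sqrt{st}}(x-y)$,
$$(\mathcal WF)_t^2\le C\iint_{s'\le s\le t}(K_{\sqrt{st}}*F_s)(K_{\sqrt{s't}}*F_{s'})\,\frac{ds'}{s'}\frac{ds}s.$$
Fix $(x_0,r)$ and $s'\le s\le t\le r$. Put
$$u=\sqrt{st},\qquad \rho=\sqrt{s't}\le u,\qquad w=K_r(x_0-\cdot)\,(K_u*F_s).$$

The function $w$ changes by at most a constant factor over distances $u$, so $w\le CK_u*w$. Hence $K_\rho*w\le CK_u*w$. By the symmetry of the kernels,
$$\int w\,(K_\rho*F_{s'})\,dx\le C\int w\,(K_u*F_{s'})\,dx.$$
Integrating over $s'\le s$, and noting that $s\le u$, bounds the right side by $C\int w(x)\,UF(x,u)\,dx$. Consequently,
$$U[(\mathcal WF)^2](x_0,r)\le C\iint_{s\le t\le r}\int K_r(x_0-x)\,(K_u*F_s)(x)\,UF(x,u)\,dx\,\frac{ds}s\frac{dt}t.$$
For fixed $s$, replace $t$ by $u$. Then $dt/t=2\,du/u$ and $s\le u\le r$. The integral over $s\le u$ produces a second factor $UF(x,u)$.

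**Proof of Theorem 4.1:** (i) Let $\Phi\ge0$ be bounded and Borel, with compact support in $\Theta$. Then
$$\psi(y,s)=\int_s^\infty(P_t*\Phi_t)(y)\,\frac{dt}t$$
is a test function. Since $|\nabla P_t|\le(k+1)P_t/t$, almost everywhere we have
$$s|\partial_s\psi|=P_s*\Phi_s,\qquad s|\nabla_y\psi|\le(k+1)\int_s^\infty\frac st\,P_t*\Phi_t\,\frac{dt}t.$$
Young's inequality, first in $y$ and then in $\log s$, gives $\mathcal E(\psi)\le C\int\Phi^2d\lambda$.

If $\phi\ge0$ and $\int\phi^2\Gamma\,d\lambda\le1$, then (2) yields
$$\int\Phi\,\tilde U(\phi\Gamma)\,d\lambda=\int\psi\phi\Gamma\,d\lambda\le2\,\mathcal E(\psi)^{1/2}\le C\|\Phi\|_{L^2(\lambda)}.$$
By duality, $\|\tilde U(\phi\Gamma)\|_{L^2(\lambda)}\le C$. Lemma A.1 now gives $\Lambda(\Gamma)\le C$.

(ii) Let $\theta=2^{-k-1}$ and
$$V(x,r)=\sum_{j\ge0}\theta^j\,U\omega(x,2^jr).$$
Then $V\le C$ by Lemma A.2, and $V(x,2r)\le V(x,r)/\theta$. For any $F\ge0$,
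$$U[F(\cdot,2^j\cdot)](x,r)\le2^{jk}\,UF(x,2^jr).\tag{13}$$
The Cauchy–Schwarz inequality gives $V(x,r)^2\le2\sum_j2^j\theta^{2j}U\omega(x,2^jr)^2$. Since $2^{k+1}\theta=1$, (13) and Lemma A.2 imply
$$U[V^2]\le CV.\tag{14}$$

Define
$$g_0(x,t)=t^{-k}\,\omega\{(y,s):|y-x|\le4t,\ t/4\le s\le4t\}.$$
Interchanging integrals gives $Ug_0(x,r)\le C\,U\omega(x,4r)\le C_1V(x,r)$. Starting from $F^{(0)}=0$, let
$$F^{(j+1)}(x,t)=\epsilon g_0(x,t)+45\{\mathcal WF^{(j)}(x,t)^2+\mathcal WF^{(j)}(x,2t)^2\}.$$

This sequence is nondecreasing. If $UF^{(j)}\le\tau V$, then Lemma A.3, (13), and (14) give
$$UF^{(j+1)}\le(C_1\epsilon+C_2\tau^2)V.$$
Choose $\tau=1/(2C_2)$ and $\epsilon=\tau/(2C_1)$, so that the bound $\tau V$ persists. By monotone convergence, the limit $F$ solves (4) with $g=\epsilon g_0$, and $UF\le C$. In particular, $\mathcal WF$ is finite almost everywhere.

To check the integrability condition of Proposition 4.1, split the range of $t$ at the points $2^j\sigma$. Since $\varphi_{\sigma^2}\le CK_\sigma$,
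$$\langle e^{-\xi}F\rangle\le C\sup q\,\Big\{UF(\mu,\sigma)+\sum_{j\ge1}e^{-4^{j-1}}2^{jk}\,UF(\mu,2^j\sigma)\Big\}<\infty.$$
Hence $\Gamma\ge(\epsilon/3)\langle e^{-\xi}g_0\rangle$ everywhere.

Finally, the event $\{|X-\mu|\le\sigma,\ 1/4\le\xi\le4\}$ has probability at least $c$. On this event, $g_0(X,T)\ge(2\sigma)^{-k}\omega(Q(\mu,\sigma))$. This proves (ii).

**Proof of Corollary 4.1:** The upper bound follows from Theorem 4.1(i) and the monotonicity of $\Lambda$. For the lower bound, when $\Lambda(f)<\infty$, apply part (ii) to $f\,d\lambda/\Lambda(f)$. If a positive multiple of $f$ is attainable, Theorem 2.1 gives the Hardy inequality for $f$. Conversely, the proof of Theorem 4.1(i) uses only that inequality, and so shows that $\Lambda(f)<\infty$.

**Proof of Corollary 5.1:** Let $\omega$ put mass $\gamma_i\sigma_i^k$ at $z_i$. Then $\Lambda(\omega)=\|M\|$. Since $z\in Q(z_i)$ implies $z_i\in Q(z)$, Theorem 4.1(ii) gives sufficiency.

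For necessity, let $f=\sum_i\gamma_iI_{Q(z_i)}\le\Gamma$. On $Q(z_i)\times Q(z_j)$ we have $G\asymp G(z_i,z_j)$. Taking $\phi$ constant on each cell gives $\|M\|\le C\Lambda(f)\le C\Lambda(\Gamma)\le C$.

**Proof of Theorem 5.1:** (i) The cells are disjoint. With all $\gamma_i=\gamma$, we have $M_{ij}=\gamma/(2+\Delta|i-j|)$. The largest eigenvalue lies between the average and the largest row sum, so $\|M\|\asymp\gamma\{1+(\log p)/\Delta\}$. Apply Corollary 5.1.

(ii) For a monotone estimator, $h(x,\cdot)$ is nondecreasing, and therefore so is $\beta_x$. Let $f(\mu,\sigma)=\mathbf E\beta_X(\sigma)^2$. By (10) with $\eta=1/2$,
$$\int f\psi^2d\lambda\le16\,\mathcal E(\psi).\tag{15}$$

We first show that $\beta_x\ge0$ for almost every $x$. Otherwise, for some $\epsilon,\sigma_0>0$, we would have $\beta_x(\sigma)\le-\epsilon$ for all $\sigma\le\sigma_0$ and all $x$ in a bounded set of positive measure. The left side of (15) would then be infinite for $\psi_{0,R,1}$ with $R$ large, contradicting (7).

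Suppose that $\Gamma\ge\gamma>0$ on the cells, and write $\mu_i=(i-1)\Delta$ and $H(x)=\beta_x(2)^2$. For $1\le\sigma\le2$ we have $\varphi_{\sigma^2}\le2\varphi_4$. Using (8), $\beta_x'\ge0$, and $\beta_x(1)\ge0$,
$$\gamma\log2\le\int_1^2\Gamma(\mu_i,\sigma)\frac{d\sigma}\sigma\le4\int\varphi_4(x-\mu_i)\,\beta_x(2)\,dx.$$
Jensen's inequality gives $(\varphi_4*H)(\mu_i)\ge c\gamma^2$. Comparing the two normal densities, we get $\varphi_5*H\ge c\gamma^2$ on each interval $[\mu_i-1,\mu_i+1]$.

Let $R=(p-1)\Delta$. For $\mu\in[0,R]$ and $\Delta\le\sigma\le R$, at least $\sigma/(2\Delta)$ of the $\mu_i$ lie within $\sigma$ of $\mu$. Since $\sigma\ge3$ and $\beta_x$ is nonnegative and nondecreasing,
$$f(\mu,\sigma)\ge(\varphi_{\sigma^2-5}*\varphi_5*H)(\mu)\ge c\gamma^2/\Delta.$$
Take $L=\frac12\log(p-1)$. The function $\psi_{0,R,L}$ equals $L$ on $[0,R]\times[\Delta,Re^{-L}]$, a set of $\lambda$-measure $RL$. Then (15) and (7) give $\gamma^2L^3/\Delta\le C(1+L)$. Since $p\ge3$, this yields $\gamma\le C\sqrt\Delta/\log p$.
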